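# Multi-output GP Bandits with Group Constraints: Optimal Regret with Almost No Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian process (GP) bandit with group constraints, a learner maximizes an unknown reward while keeping several unknown group rewards above their thresholds. Known bounds on the total violation in $T$ rounds grow at least like $\sqrt T$. We show that almost all of this violation is avoidable for smooth priors, including the squared exponential prior and all Matérn priors with $\nu\ge2$. On a fixed convex action set, our algorithm has expected regret $\tilde O(\sqrt T)$ against the global constrained optimum and only polylogarithmic expected violation. Given one safe point, a variant commits no violation at all with overwhelming probability, and has regret $\tilde O(\sqrt T)$ against the best point of the connected safe region. For arbitrarily changing convex action sets, the violation is $\tilde O(T^{1/3}\bar\gamma_T^{2/3})$, where $\bar\gamma_T$ is the maximum information gain. The fixed-set bounds and the exponent $1/3$ are optimal up to logarithms. The smoothness condition is also sharp: for every Matérn constraint with $\nu<2$, polylogarithmic violation forces nearly linear regret.

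## 1 Introduction

GP bandits model sequential experiments whose outcomes depend smoothly on the action taken (Srinivas et al., 2010). Often the outcome to be maximized comes with other outcomes that must stay at an acceptable level. Elahi et al. (2023) formalized this with a multi-output GP, changing action sets and thresholds on group rewards. They measured lost reward by the *super arm regret* and total constraint violation by the *group regret*. For a double upper confidence bound (UCB) rule, they bounded both by $\tilde O(\sqrt{T\bar\gamma_T})$, up to factors depending on the super arm size.

Their work raises a basic question: **how much violation does near-optimal reward require?** An optimistic rule plays at the edge of the region that might be feasible, so it risks a violation whenever a constraint is active. A safe rule plays only points known to be feasible, so it may never find the optimum.

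We answer this question for convex action sets. If the constraints have room to increase near the optimistic point, the learner can *retreat* to a provably feasible point that is almost as rewarding and almost as informative. A violation is needed only near an approximate local maximum of the constraint whose height is close to the threshold. Resolving a peak within $u$ of the threshold takes about $u^{-2}$ samples, each violating by about $u$. A smooth prior produces about $u$ such peaks in expectation, so every dyadic range of $u$ costs about a constant. For rough priors, relevant peaks multiply across scales and the cost becomes polynomial.

### 1.1 Our contributions

**(i)** We give an algorithm with $\tilde O(\sqrt T)$ regret and polylogarithmic violation, for any dimension and any number of constraints. It needs no known feasible point, no Slater margin and no convexity of the feasible region. **(ii)** We give a safe algorithm with $\tilde O(\sqrt T)$ regret against the entire connected safe region. **(iii)** For arbitrarily changing action sets, we reduce the violation to $\tilde O(T^{1/3}\bar\gamma_T^{2/3})$ while keeping regret $\tilde O(\sqrt{T\bar\gamma_T})$. **(iv)** We prove lower bounds that match (i) and (ii), and match (iii) for the squared exponential (SE) kernel, up to logarithms. **(v)** We show that (i) and (ii) fail for every Matérn smoothness $\nu<2$.

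### 1.2 Related Work

Optimistic methods for constrained GP bandits bound the violation by a sum of confidence widths (Elahi et al., 2023; Xu et al., 2023). Zhou and Ji (2022) use a weaker notion in which slack in one round cancels violation in another. We allow no cancellation.

SafeOpt and StageOpt (Sui et al., 2015; 2018) converge to the best point reachable with a prescribed slack. Cumulative regret bounds for safe optimization are known under linearity (Amani et al., 2019; Hutchinson et al., 2024) or monotonicity (Losalka and Scarlett, 2024). Hutchinson et al. scale an optimistic action back toward a known safe point, and our retreat is a local version of that idea. Our safe algorithm borrows its two-stage structure from StageOpt.

Without constraints, $\tilde O(\sqrt T)$ regret under smooth priors was proved by Scarlett (2018), Iwazaki (2025) and Takeno and Iwazaki (2026), with constants depending on the regularity of the sample path. Like Janz et al. (2020) and Iwazaki, we bound information gain on small cells. Our count of nearly degenerate points adapts the tilting argument of Jensen's lemma (Crandall et al., 1992, Lemma A.3). It quantifies the generic regularity of nonlinear programs (Spingarn and Rockafellar, 1979). To our knowledge, the results (i)–(v) are new.

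| Work | Model | Action sets | Regret | Violation |
|---|---|---|---|---|
| Elahi et al. (2023) | GP prior | Finite, changing | $\sqrt{T\bar\gamma_T}$ | $\sqrt{T\bar\gamma_T}$ |
| Xu et al. (2023) | Bounded RKHS norm | Fixed | $\bar\gamma_T\sqrt T$ | $\bar\gamma_T\sqrt T$ |
| Theorem 1 | Smooth GP prior | Convex, fixed | $\sqrt T$ | $1$ |
| Theorem 2 | Same, with a safe point | Convex, fixed | $\sqrt T$ | None, with high probability |
| Theorem 3 | Smooth GP prior | Convex, changing | $\sqrt{T\bar\gamma_T}$ | $T^{1/3}\bar\gamma_T^{2/3}$ |

*Table 1: Bounds up to logarithmic factors.*

## 2 Problem Formulation

### 2.1 Arms and Outcomes

Let $\mathcal X=[0,1]^d$ and $\boldsymbol f=(f_0,f_1,\dots,f_J):\mathcal X\to\mathbb R^{J+1}$. Here $f_0$ is the reward, and $f_j$ for $j\ge1$ is the reward of group $j$ minus its threshold. Put $g=\min_{j\ge1}f_j$. A point is *feasible* if $g\ge0$ there.

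Nonempty compact convex sets $\mathcal X_1,\dots,\mathcal X_T\subseteq\mathcal X$ are fixed in advance and revealed one at a time. In round $t$ the learner either plays $x_t\in\mathcal X_t$ or idles. A play reveals $\boldsymbol f(x_t)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. Idling gives zero reward, no violation and no observation.

### 2.2 Regret

Let $\mathrm{opt}_t$ be the larger of zero and the best feasible reward in $\mathcal X_t$. With $\boldsymbol f(x_t)=0$ in idle rounds, define
$$R_s=\sum_{t=1}^T[\mathrm{opt}_t-f_0(x_t)]_+,\qquad R_g=\sum_{t=1}^T\sum_{j=1}^J[-f_j(x_t)]_+ .$$
The positive part in $R_s$ denies the learner any credit for reward gained by violating.

In the *safe problem*, $\mathcal X_t=\mathcal C$ for all $t$ and idling is not allowed. The learner is given a seed $x_0\in\mathcal C$, and all probabilities are conditioned on $g(x_0)\ge\delta$ for a fixed $\delta>0$. Let $\mathcal R$ be the connected component of $\{x\in\mathcal C:g(x)\ge0\}$ containing $x_0$. Define
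$$R_{\rm safe}=\sum_{t=1}^T\Big[\max_{\mathcal R}f_0-f_0(x_t)\Big]_+ .$$

### 2.3 Structure of the Outcomes

The function $\boldsymbol f$ is drawn from a known multi-output GP. The outputs may be correlated and need not be centered.

**Assumption 1 (Smoothness).** The paths are $C^1$, and for some $A$ and all $j,x,y$,
$$\mathbb E|\nabla f_j(x)-\nabla f_j(y)|^2\le A|x-y|^2\log(e+1/|x-y|).$$

**Assumption 2 (Nondegeneracy).** The vector $(\boldsymbol f(x),\nabla\boldsymbol f(x))$ has a nonsingular covariance matrix for every $x$.

Both hold for a $C^2$ mean and covariance $k(x,y)\Sigma$, where $\Sigma$ is positive definite and $k$ is SE or Matérn with $\nu\ge2$.

### 2.4 Posterior Distribution and Information Gain

Let $\mu_{t,j}$ and $\sigma_{t,j}$ be the posterior mean and standard deviation of $f_j$ before round $t$. In the safe problem they are computed without conditioning on the seed. Define
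$$\bar\gamma_T=\max_j\ \max_{x_1\in\mathcal X_1,\dots,x_T\in\mathcal X_T}\tfrac12\log\det(I+\sigma^{-2}K_j),$$
where $K_j$ is the prior covariance matrix of $(f_j(x_t))_{t\le T}$.

### 2.5 Motivation

In the federated learning example of Elahi et al., a server chooses what fraction of its data each client uses, and each client has a privacy threshold. We treat the vector of fractions as a continuous action. Client availability and known budgets then determine a convex set $\mathcal X_t$. Our results use this convexity and do not cover arbitrary finite families of super arms.

## 3 Algorithm

Set $L=\log^2T$ and define the *width* $s_t=1/T+\max_j\sigma_{t,j}$. The indices are
$$i_t=\mu_{t,0}+Ls_t,\qquad \overline g_t=\min_{j\ge1}\mu_{t,j}+Ls_t,\qquad \underline g_t=\min_{j\ge1}\mu_{t,j}-Ls_t .$$
A point of $\mathcal X_t$ is *plausible* if $\overline g_t\ge0$ there, and *certified* if $\underline g_t\ge0$ there. A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$. We write $B(z,h)$ for the closed Euclidean ball.

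- An **$h$-retreat** of $z$ is a certified point $x$ with $s_t(x)\ge s_t(z)/2$ and $|x-z|\le\min\{s_t(z)/(Lh),\sqrt{s_t(z)/L}\}$.
- An **$h$-probe** of $z$ is a plausible point $x\in B(z,h)$ with $s_t(x)\ge Lh^2$.

> **Algorithm 1: GP-UCB with Retreats (RGP-UCB).** In round $t$:
> 1. If no plausible point has $i_t>0$, idle. Otherwise let $z_t$ maximize $i_t$ over the plausible points.
> 2. Let $h_t$ be the largest scale $h$ at which $z_t$ has an $h$-retreat or an $h$-probe.
> 3. Play an $h_t$-retreat if there is one, and an $h_t$-probe otherwise.

The scale $h_t$ exists because $z_t$ is its own probe once $Lh^2\le s_t(z_t)$.

For the safe problem, let $\mathcal K_t$ be the connected component of $x_0$ in the union of $\{x_0\}$ and all points certified in rounds $1,\dots,t$. Let $h_+$ and $h_-$ be the largest scales not exceeding $L^{-2}$ and $T^{-1/4}$, respectively. A pair $(y,h)$ with $y\in\mathcal K_t$ and scale $h\in[h_-,h_+]$ is a **station** if $h=h_+$, or if
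$$\underline g_t(y)\ge10L^2h^2,\quad\text{and}\quad s_t\le4Lh^2,\ \ \overline g_t\le250L^2h^2\ \text{ on }\ \mathcal K_t\cap B(y,h).$$

> **Algorithm 2: Safe RGP-UCB.**
> 1. *Survey.* While there are a station $(y,h)$ and a point $x\in\mathcal K_t\cap B(y,6h)$ with $s_t(x)\ge Lh^2$, play $x$. When this first fails, let $h_*$ be the smallest scale of a current station.
> 2. *Optimization.* In each remaining round, let $z_t$ maximize $i_t$ over the plausible points that have an $h_*$-retreat in $\mathcal K_t$. Play such a retreat, or play $x_0$ if there is no such point.

All choices are made measurably.

## 4 Theoretical Analysis

The constants $c,C,T_0>0$ depend only on $d$, $J$, the prior, $\sigma$, and the fixed parameters $\delta,p,\epsilon$ where these appear. They do not depend on the action sets. All statements are for $T\ge T_0$, and the proofs are in Appendix B. Our main result is the following.

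**Theorem 1.** *Under Assumptions 1 and 2, if $\mathcal X_t=\mathcal C$ for all $t$, then RGP-UCB satisfies*
$$\mathbb ER_s\le\sqrt T\log^CT,\qquad \mathbb ER_g\le\log^CT .$$
*Moreover, for every $n\ge1$, the probability that more than $n$ rounds violate a constraint is at most $n^{-1/2}\log^CT$.*

With a safe seed, violations can be removed altogether.

**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $p$, Safe RGP-UCB plays only feasible points with probability at least $1-T^{-p}$, and*
$$\mathbb ER_{\rm safe}\le\sqrt T\log^CT .$$

Next we let the action sets change.

**Theorem 3.** *Under Assumptions 1 and 2, for every sequence of action sets, RGP-UCB satisfies*
$$\mathbb ER_s\le\sqrt{T\bar\gamma_T}\,\log^CT,\qquad \mathbb ER_g\le T^{1/3}\bar\gamma_T^{2/3}\log^CT .$$

For the lower bounds, let $J=1$. Let $f_0$ and $g=f_1$ be independent centered GPs of unit variance, with $f_0$ either SE or Matérn of smoothness greater than one. The lower bounds hold even if $f_0$ is revealed to the learner.

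**Theorem 4.** *Let $g$ be SE, or Matérn with $\nu\ge2$. For every policy:*

1. *If $\mathcal X_t=\mathcal X$ and $\mathbb ER_s\le T^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, then $\mathbb ER_g\ge c\log T$.*
2. *If $\mathcal X_t=\mathcal X$, then $\mathbb ER_s+\mathbb ER_g\ge c\sqrt T$. The same holds with $R_{\rm safe}$ in place of $R_s$ when $x_0=0$ and $\delta=1$.*
3. *For a suitable sequence of action sets, $T^{-2/3}\,\mathbb ER_s+T^{-1/3}\,\mathbb ER_g\ge c$.*

**Remark 1.** For the SE kernel, $\bar\gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010). At regret $\tilde O(\sqrt T)$, the optimal violation is therefore polylogarithmic for a fixed action set and $\tilde\Theta(T^{1/3})$ for the worst changing sequence.

Below smoothness two, the guarantees of Theorems 1 and 2 are unattainable.

**Theorem 5.** *Let $g$ be Matérn with $0<\nu<2$, and let $\mathcal X_t=\mathcal X$.*

1. *In every dimension, every policy satisfies $(1+\mathbb ER_s)(2+\mathbb ER_g)^C\ge T$.*
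2. *In the safe problem with $d=1$, $x_0=1$ and $\delta=1$, every policy whose probability of ever violating is at most $T^{-C}$ has $\mathbb ER_{\rm safe}\ge T^{1/2+c}$.*

Theorems 1 and 5 together locate the threshold exactly.

**Corollary 1.** *Consider an SE reward and an independent Matérn-$\nu$ constraint on $[0,1]^d$. Expected violation $T^{o(1)}$ is compatible with expected regret $O(T^{1-\epsilon})$ for some $\epsilon>0$ if and only if $\nu\ge2$.*

The two most common Matérn kernels, $\nu=3/2$ and $\nu=5/2$, thus lie on opposite sides of the threshold.

## 5 Conclusion

Under a smooth GP prior, the optimal regret rate is compatible with polylogarithmic violation. With a safe seed it is compatible with no violation. Both statements break down exactly when the Matérn smoothness drops below two.

Our results are statistical. The logarithmic exponents grow with $d$ and $J$, the constants are not optimized, and the algorithms assume exact solutions of their global optimization steps. The exact trade-off curve for $\nu<2$ remains open.

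## A Table of Notation

| Symbol | Explanation |
|---|---|
| $g$ | Smallest constraint value, $\min_{j\ge1}f_j$ |
| $L$, $s_t$ | $\log^2T$ and the posterior width |
| $z_t$, $x_t$ | Optimistic point and played point |
| $\mathcal R$, $\mathcal K_t$ | True and certified components of the seed |
| $h$-cell | One of $\lceil\sqrt d/h\rceil^d$ congruent cubes tiling $\mathcal X$; its diameter is at most $h$ |
| $\Vert\cdot\Vert_k$ | Norm of the reproducing kernel Hilbert space (RKHS) |

## B Proofs

### B.1 Auxiliary Proofs

Assumptions 1 and 2 are in force through Section B.3. By Assumption 1,
$$\|\nabla f_j(x)-\nabla f_j(y)\|_{L^2}\le Ch\sqrt{\log T}\qquad\text{if }|x-y|\le h,\ h\ge1/T.\tag{1}$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-e^{-c\log^3T}$ on which, for all $j$ and $t\le T$:*

- *$|f_j|\le L$ and $|\nabla f_j|\le L$ on $\mathcal X$;*
- *$|\nabla f_j(x)-\nabla f_j(y)|\le Lh$ whenever $|x-y|\le h$ and $h\ge1/T$;*
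- *$|f_j-\mu_{t,j}|\le Ls_t$ on $\mathcal X$.*

*Proof.* The first item follows from the Borell–TIS inequality.

For the second, Dudley's bound shows that the expected supremum of the increments in (1) is at most $Ch\log T$. Apply Borell–TIS at level $Lh/2$ and take a union bound over dyadic $h$.

For the third, condition on the history. Then $f_j-\mu_{t,j}$ is a centered GP whose increments have standard deviation at most $C|x-y|$. In particular, $\sigma_{t,j}$ is $C$-Lipschitz. With the required probability, this process is bounded by $L\sigma_{t,j}/2$ on a grid of mesh $T^{-2}$. By Dudley and Borell–TIS, it also oscillates by at most $1/T$ within each grid cell. ∎

The event $\mathcal E^c$ contributes at most $1$ to each expected regret, by Cauchy–Schwarz. On $\mathcal E$,
$$g-2Ls_t\le\underline g_t\le g\le\overline g_t\le g+2Ls_t .$$

**Lemma 2.** *Let $|y-z|\le h$, $h\ge1/T$, and $y_\tau=z+\tau(y-z)$ for $\tau\in[0,1]$. On $\mathcal E$,*
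$$g(y_\tau)\ge(1-\tau)g(z)+\tau g(y)-\tau Lh^2,\tag{2}$$
$$|s_t(y_\tau)-(1-\tau)s_t(z)|\le\tau\big(s_t(y)+Lh^2\big).\tag{3}$$

*Proof.* We have
$$f_j(y_\tau)-(1-\tau)f_j(z)-\tau f_j(y)=\tau\int_0^1\langle\nabla f_j(y_{u\tau})-\nabla f_j(y_u),y-z\rangle\,du .$$
On $\mathcal E$ the right side is at most $\tau Lh^2$ in absolute value, which gives (2). By (1), its prior standard deviation is also at most $\tau Lh^2$, and hence so is its posterior standard deviation. The triangle inequality for standard deviations, maximized over $j$, gives (3). ∎

The next lemma says that a retreat exists whenever a well-measured point with enough slack is nearby.

**Lemma 3.** *On $\mathcal E$, let $z$ be plausible, $h\ge1/T$ and $y\in\mathcal X_t\cap B(z,h)$. Suppose that $s_t(z)\le4Lh^2$, $s_t(y)\le Lh^2$ and $g(y)\ge60L^2h^2$. Then $z$ has an $h$-retreat $x$ such that the whole segment $[x,y]$ is certified.*

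*Proof.* Put $a=s_t(z)$, $\tau_0=a/(12Lh^2)\le1/3$ and $x=y_{\tau_0}$. By (3),
$$|s_t(x)-a|\le\tau_0(a+2Lh^2)\le a/2 .$$
Also $|x-z|\le a/(12Lh)\le\sqrt{a/L}$.

For $\tau\ge\tau_0$ we have $a\le12\tau Lh^2$, so (3) gives $s_t(y_\tau)\le14\tau Lh^2$. Since $g(z)\ge-2La$, (2) gives
$$g(y_\tau)\ge-2La+59\tau L^2h^2\ge35\tau L^2h^2\ge2Ls_t(y_\tau).$$
Thus $y_\tau$ is certified. ∎

**Lemma 4.** *Let $h$ be a scale, and let $U\subseteq\mathcal X$ have diameter at most $20h$. For any sequence of plays, at most $h^{-4}$ rounds have both $x_t\in U$ and $s_t(x_t)\ge Lh^2$.*

*Proof.* We may assume $h^{-4}<T$. Each such round then has $\sigma_{t,j}(x_t)\ge Lh^2/2$ for some $j$. Consider the $n$ rounds with a given $j$, and let $K$ be the prior covariance of $f_j$ at their points. Discarding observations increases posterior variance. So the variance–information inequality (Srinivas et al., 2010, Lemmas 5.3 and 5.4) gives
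$$nL^2h^4/4\le\sum\sigma_{t,j}^2(x_t)\le C\log\det(I+\sigma^{-2}K).$$

Taylor expansion at a point of $U$ and (1) give $K\preceq K'+K''$. Here both matrices are positive semidefinite, $K'$ has rank at most $d+1$ and trace at most $Cn$, and $\operatorname{tr}K''\le Cnh^4\log T$. The log determinant is therefore at most $C\log T+Cnh^4\log T$.

Since $L^2=\log^4T$, the second term can be absorbed on the left. This gives $n\le h^{-4}/(J+1)$. ∎

Let $\mathcal C\subseteq\mathcal X$ be compact and convex. We call $z\in\mathcal C$ **$h$-critical** for a function $\Phi$ if
$$\Phi(z)\ge-250L^2h^2\qquad\text{and}\qquad\Phi\le250L^2h^2\ \text{ on }\mathcal C\cap B(z,h).$$
The key probabilistic estimate is that critical points are rare.

**Lemma 5.** *Let $\Phi=\min_{j\in I}(f_j-c_j)$, where $\emptyset\ne I\subseteq\{0,\dots,J\}$ and the $c_j$ are constants. For $h\in[1/T,1]$, let $D_h$ be the number of $h$-cells containing an $h$-critical point. Then, uniformly in $\mathcal C$ and $(c_j)$,*
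$$\mathbb E[D_h1_{\mathcal E}]\le L^Ch^2 .$$

*Proof.* *Reduction to affine functions.* For a cell $Q$ with center $x_Q$, let $a^Q$ be the tuple of first-order Taylor polynomials of $f_0,\dots,f_J$ at $x_Q$. Identify it with its coefficient vector in the monomial basis. By Assumption 2 and compactness, this vector has density at most $C$. On $\mathcal E$ its entries lie in $[-CL,CL]$.

Put $\Gamma=251L^2$. On $\mathcal E$, the Taylor error within distance $2h$ of $x_Q$ is at most $4Lh^2$. Hence an $h$-critical point in $Q$ is also critical for $\min_{j\in I}(a_j^Q-c_j)$, with $\Gamma$ in place of $250L^2$.

For a fixed affine tuple $a$, let $n(a)$ count the cells containing a critical point in this sense. Summing over $Q$ gives
$$\mathbb E[D_h1_{\mathcal E}]\le C\int_{[-CL,CL]^{(d+1)(J+1)}}n(a)\,da .$$
Choose $i\in I$, write $a_i(x)=b+\langle p,x\rangle$, and fix all the differences $a_j-a_i$. This change of variables preserves volume. The function under consideration becomes $b+\langle p,x\rangle+\psi(x)$, where $\psi$ is a fixed concave function. It suffices to prove
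$$\int_{|p|\le CL}\int_{\mathbb R}n\,db\,dp\le C\Gamma^{d+1}h^2.\tag{4}$$

*The intercept.* Fix $Q$ and $p$. Any two points of $Q$ are within distance $h$. So any two values of $b$ for which $Q$ contains a critical point differ by at most $2\Gamma h^2$.

*The slope.* Let $P_Q$ be the set of $p$ with $|p|\le CL$ for which such a $b$ exists. Take $p\in P_Q$ and a critical point $z\in Q$. By concavity,
$$\psi(y)-\psi(z)+\langle p,y-z\rangle\le2\Gamma h\max\{h,|y-z|\}\qquad(y\in\mathcal C).$$
For $v\in\mathbb R^d$, let $y(v)$ be the unique maximizer over $\mathcal C$ of $\psi(y)+\langle v,y\rangle-\Gamma|y|^2$. When $v=p+2\Gamma x_Q$, this objective equals $\psi(y)+\langle p,y\rangle-\Gamma|y-x_Q|^2$ up to a constant.

If $u=|y(v)-z|\ge h$, comparing the objective at $y(v)$ and at $z$ gives $(u-h)^2\le2hu+h^2$. Hence $u\le4h$ in all cases, and $|y(v)-x_Q|\le5h$.

Each $v$ therefore belongs to at most $C$ of the translates $P_Q+2\Gamma x_Q$. All these translates lie in a ball of radius $C\Gamma$. Thus $\sum_Q\operatorname{vol}(P_Q)\le C\Gamma^d$, which proves (4). ∎

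Our last auxiliary lemma replaces the information gain on a fixed action set.

**Lemma 6.** *Let $\mathcal T$ be a random set of rounds and $v$ a random number. For $t\in\mathcal T$, let $r$ denote the scale with $Lr^2\le s_t(x_t)<4Lr^2$. Suppose that on $\mathcal E$ we have $|v|\le L$, and that for each $t\in\mathcal T$ there is $z\in\mathcal C\cap B(x_t,3r)$ with*
$$\min\{g(z),f_0(z)-v\}\ge-32L^2r^2,\qquad\min\{g,f_0-v\}\le250L^2r^2\ \text{ on }\mathcal C\cap B(z,r).$$
*Then $\mathbb E\big[1_{\mathcal E}\sum_{t\in\mathcal T}s_t(x_t)^2\big]\le L^C$.*

*Proof.* Since $1/T\le s_t\le C$, at most $L$ scales occur, all in $[1/T,1]$. Fix one, and round $v$ up to a multiple $v'$ of $r^2$. Then $z$ is $r$-critical for $\min\{g,f_0-v'\}$.

There are at most $3L/r^2$ possible values of $v'$. Summing Lemma 5 over them, the expected number of $r$-cells containing such a point $z$ is at most $L^C$. By Lemma 4, each cell accounts for at most $r^{-4}$ rounds. Each of these rounds contributes at most $16L^2r^4$. ∎

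### B.2 Proof of Theorems 1 and 3

Work on $\mathcal E$. Feasible points are plausible and $i_t\ge f_0$. Hence idle rounds have no regret, and all other rounds have $i_t(z_t)\ge\mathrm{opt}_t$. The sums below run over non-idle rounds.

**A small scale implies a critical point.** Suppose that $z_t$ has neither an $h$-retreat nor an $h$-probe. Then $s_t(z_t)<Lh^2$, so $h\ge1/T$ and $g(z_t)\ge-2L^2h^2$.

Suppose also that some $y\in\mathcal X_t\cap B(z_t,h)$ had $g(y)\ge60L^2h^2$. This point is plausible but is not a probe, so $s_t(y)<Lh^2$. Lemma 3 would then supply a retreat, which is a contradiction.

Consequently, if $h_t=h<1$, then $z_t$ is $2h$-critical for $g$ in $\mathcal X_t$. Lemma 5 gives
$$\mathbb P(\mathcal E,\ h_t=h)\le L^Ch^2,\qquad \mathbb E\Big[1_{\mathcal E}\sum_th_t^{-2}\Big]\le L^CT.\tag{5}$$

**Super arm regret.** Write $a=s_t(z_t)$ and $s=s_t(x_t)$. A retreat has $a\le2s$. A probe has $a<4Lh_t^2\le4s$. In both cases,
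$$a\le4s,\qquad|x_t-z_t|\le\sqrt{2s/L},\qquad \mathrm{opt}_t-f_0(x_t)\le2La+L|x_t-z_t|\le\frac{9Ls}{h_t}.\tag{6}$$
By Cauchy–Schwarz and (5),
$$\mathbb ER_s\le1+L^C\sqrt T\Big(\mathbb E\Big[1_{\mathcal E}\sum_ts_t(x_t)^2\Big]\Big)^{1/2}.$$

In general, the variance–information inequality gives $\sum_ts_t(x_t)^2\le C\bar\gamma_T$. This proves the regret bound of Theorem 3.

For a fixed action set, apply Lemma 6 with $v=\mathrm{opt}_1$ and $z=z_t$. Its hypotheses follow from (6), because $g(z_t)\ge-2La$, $f_0(z_t)\ge v-2La$, and $\min\{g,f_0-v\}\le0$ throughout $\mathcal C$. This proves the regret bound of Theorem 1.

**Group regret.** Retreats are feasible. There are no $1$-probes, since $s_t<L$. A point played as an $h$-probe is not a $2h$-probe, so its width is below $4Lh^2$. Its violation is therefore at most $8JL^2h^2$. Let $N_h$ be the number of rounds that play an $h$-probe.

For a fixed action set, Lemma 4 gives $N_h\le h^{-4}D_{2h}$, where $D_{2h}$ counts the critical cells of $g$. Hence
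$$\mathbb E[N_h1_{\mathcal E}]\le L^Ch^{-2},\qquad\mathbb P(\mathcal E,\ N_h>0)\le L^Ch^2 .$$
Summing $8JL^2h^2\,\mathbb E[N_h1_{\mathcal E}]$ over at most $L$ scales gives $\mathbb ER_g\le L^C$. For the number of violating rounds, we may assume $n\le T$. Use the second bound for $h<n^{-1/4}$, and the first bound with Markov's inequality for $h\ge n^{-1/4}$.

For changing action sets, $N_h\le C\bar\gamma_Th^{-4}$, and (5) gives $\mathbb E[N_h1_{\mathcal E}]\le L^CTh^2$. Each scale thus contributes at most
$$L^C\min\{\bar\gamma_Th^{-2},\,Th^4\}\le L^C\bar\gamma_T^{2/3}T^{1/3}.\qquad∎$$

### B.3 Proof of Theorem 2

The seed event has positive probability by Assumption 2, so conditioning on it costs a constant factor. Work on its intersection with $\mathcal E$. There $\mathcal K_t\subseteq\mathcal R$, so every play is feasible.

We will use the following **segment principle**. Let $\eta\ge3$, $h\ge h_-$, $u\in\mathcal K_t$ and $y\in\mathcal C\cap B(u,10h)$. Suppose that $g(u),g(y)\ge\eta L^2h^2$, and that $2s_t\le(\eta-1)Lh^2$ on $\mathcal K_t\cap[u,y]$. Then $y\in\mathcal K_t$.

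Indeed, (2) gives $g>(\eta-1)L^2h^2$ on the segment, so $\underline g_t>0$ on $\mathcal K_t\cap[u,y]$. This nonempty set is therefore both open and closed in the segment.

**Step 1: the survey is short.** Let $(y,h)$ be a station with $h<h_+$. If some $y'\in\mathcal C\cap B(y,h)$ had $g(y')>250L^2h^2$, the segment principle with $\eta=10$ would put $y'$ in $\mathcal K_t$. This contradicts the definition of a station. So $y$ is $h$-critical for $g$.

By Lemmas 4 and 5, the expected number of survey rounds is at most
$$Ch_+^{-d-4}+\sum_{h\ge h_-}h^{-4}L^Ch^2\le L^C\sqrt T .$$
Each costs regret at most $2L$. Lemma 5 also gives $\mathbb E[1_{\mathcal E}h_*^{-2}]\le L^C$, where we put $h_*=h_+$ if the survey never ends.

By Lemma 5, an $h_-$-critical point exists with probability at most $L^C/\sqrt T$. That event contributes at most $L^C\sqrt T$ to the regret. From now on, assume that there is no such point and that the survey ends.

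**Step 2: the survey reaches all of $\mathcal R$.** For $z\in\mathcal R$, let $h(z)$ be the largest scale $h\in[h_-,h_+]$ with
$$\max_{\mathcal C\cap B(z,h)}g\ge60L^2h^2 .$$
It exists because $z$ is not $h_-$-critical. Let $\mathcal K$ and $s$ be the component and the width when the survey ends.

Call $z$ *resolved* if, for $h=h(z)$, there is then a station $(y,h)$ with $|y-z|\le h$ and $g(y)\ge60L^2h^2$. For a resolved point, the stopping rule and the segment principle with $\eta=3$ give
$$s<Lh^2\text{ on }\mathcal K\cap B(z,5h),\qquad\{x\in\mathcal C\cap B(z,5h):g(x)\ge3L^2h^2\}\subseteq\mathcal K.\tag{7}$$
The seed is resolved, since $\delta\ge60L^2h_+^2$.

Let $z$ be resolved, and let $z'\in\mathcal R$ satisfy $|z-z'|\le h_-/10$. Write $h=h(z)$ and $h'=h(z')$. The point $z+\frac25(y-z)$ lies in $B(z',h/2)$, and by (2) it has $g\ge15L^2h^2$. Thus $h'\ge h/2$. This argument uses only the definition of $h(\cdot)$, so by symmetry $h'\le2h$.

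Choose $y'\in\mathcal C\cap B(z',h')$ with $g(y')\ge60L^2h'^2$. We have $B(y',h')\subseteq B(z',2h')\subseteq B(z,5h)$. So (7) gives $y'\in\mathcal K$, and $s\le4Lh'^2$ on $\mathcal K\cap B(y',h')$. In particular, $\underline g(y')\ge52L^2h'^2$.

If $h'<h_+$, maximality of $h'$ gives $g<240L^2h'^2$ on $\mathcal C\cap B(z',2h')$. Then $\overline g\le248L^2h'^2$ on $\mathcal K\cap B(y',h')$. In either case $(y',h')$ is a station, so $z'$ is resolved. Since $\mathcal R$ is connected, all its points are resolved.

**Step 3: optimization.** Let $x^*$ maximize $f_0$ on $\mathcal R$, put $v=f_0(x^*)$, and let $(y,h)$ be the station resolving $x^*$. Then $h\ge h_*$.

By (2) and (7), both $y$ and the midpoint of $[x^*,y]$ have width below $Lh^2$. By (3) with $\tau=1/2$, it follows that $s(x^*)\le4Lh^2$. Widths decrease and $\mathcal K_t$ grows. So in every later round, Lemma 3 gives $x^*$ an $h$-retreat in $\mathcal K_t$, which is also an $h_*$-retreat. Therefore $i_t(z_t)\ge v$, and (6) holds with $v$ and $h_*$ in place of $\mathrm{opt}_t$ and $h_t$.

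It remains to check the last hypothesis of Lemma 6 for $z=z_t$. Suppose that $y'\in\mathcal C\cap B(z_t,r)$ has $g(y')>250L^2r^2$. Then $|y'-x_t|\le4r$, and (2) shows that $[x_t,y']$ is feasible. Hence $y'\in\mathcal R$ and $f_0(y')\le v$, as required.

Lemma 6, Cauchy–Schwarz and $\mathbb E[1_{\mathcal E}h_*^{-2}]\le L^C$ now bound the expected regret of this stage by $L^C\sqrt T$. ∎

### B.4 Proof of Theorem 4

Write $\mathbb P_g$ for the law of the interaction with a fixed constraint function $g$, and $e_1$ for the first coordinate vector. The chain rule for relative entropy and Pinsker's inequality give the following fact.

**Fact 1.** *Suppose that two constraint functions differ by at most $\eta$ and agree outside $U$. Consider an event determined before the $(n+1)$-th observation in $U$. Its probabilities under the two functions differ by at most $\eta\sqrt n/(2\sigma)$.*

The priors considered here have full support in $C^1(\mathcal X)$. Hence the event
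$$\mathcal B=\{f_0\ge1,\ \partial_1f_0\ge1,\ |\nabla f_0|\le2\text{ on }\mathcal X\}$$
has positive probability, and we condition on it. Let $\omega(x)=\operatorname{Cov}(g(x),g(0))$, so that $0<\omega_0\le\omega\le1$ for some $\omega_0$. Write $g=g'+\xi\omega$, where $\xi=g(0)$ is standard normal and independent of $g'$.

**Part 1.** Let $\xi_*=\min_{\mathcal X}(-g'/\omega)$, and restrict to an event $\{|\xi_*|\le C\}$ of positive probability. At $\xi=\xi_*-u$, every play violates by at least $\omega_0u$. At $\xi=\xi_*+u$, every idle round has regret at least one.

Let $N$ be the number of plays, $n=\lfloor\sigma^2/(4u^2)\rfloor$ and $u_0=T^{-\epsilon/3}$. For $u\in[u_0,1]$ we have $n\le T/2$. Let $\pi(u)$ be the probability that $N\le n$ at $\xi_*+u$, averaged over $g'$. By Fact 1,
$$\mathbb ER_s\ge cT\int_{u_0}^1\pi(u)\,du,\qquad\mathbb ER_g\ge c\int_{u_0}^1\frac{1/2-\pi(u)}u\,du .$$
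Therefore $\mathbb ER_g\ge c\log(1/u_0)-C\,\mathbb ER_s/(Tu_0)\ge c\log T$.

For the other two parts, let $\mathcal M$ be the event that $\partial_1g\le-1$, $|\nabla g|\le4$, $g\ge1$ on the face with first coordinate $0$, and $g\le-1$ on the opposite face. It has positive probability, and $\xi$ is bounded on it. Thus, for every nonnegative functional $Y$ and $u\in[0,1]$,
$$\mathbb E[1_{\mathcal M}Y(g+u\omega)]\le C\,\mathbb EY(g).\tag{8}$$

**Part 2.** Let $u=\sigma/(2\sqrt T)$ and fix $g\in\mathcal M$. Moving the optimum for $g+u\omega$ by $cue_1$ gives a point feasible for $g+2u\omega$. So the optimal value rises by at least $cu$.

An action that is idle or feasible for $g+u\omega$ therefore has regret at least $cu$ under $g+2u\omega$. Every other action violates by at least $\omega_0u$ under $g$. By Fact 1, the two interaction laws are within total variation $1/2$. Summing over rounds and using (8) gives the bound $cTu$.

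On $\mathcal M$, the seed event holds and the feasible sets of all three functions are connected. So the same argument applies to the safe problem.

**Part 3.** Let $\mathcal X_t=\{p_t\}$ with $p_t=(1-t/T)e_1$, and let $u=c_0T^{-1/3}$ for a small constant $c_0$. On $\mathcal M$, the value $g(p_t)$ increases by between $1/T$ and $4/T$ per round. Hence
$$W=\{t:-\omega_0u\le g(p_t)\le-\omega_0u/2\}$$
has size between $cTu$ and $CTu$. Let $N$ count the plays up to the end of $W$.

If $N>|W|/2$, the violation under $g$ is at least $cTu^2$. If $N\le|W|/2$, the regret under $g+u\omega$ is at least $cTu$. For small $c_0$, Fact 1 shows that the probabilities of these two events, under their respective functions, sum to at least $1/2$. Applying (8) finishes the proof. ∎

### B.5 Proof of Theorem 5

The idea is to compare two kinds of peak. For a rough process, peaks that are highest on one side are polynomially more numerous than peaks that are highest everywhere. The learner must pay for peaks of the first kind.

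**Bumps.** Extend $g$ to a stationary field on $\mathbb R^d$. Its spectral density is comparable to $(1+|\theta|)^{-2\nu-d}$. Fix a smooth function $0\le\phi\le1$, supported in $B(0,1)$ and equal to one on $B(0,1/2)$. Put $\phi_{y,\rho}=\rho^\nu\phi((\cdot-y)/\rho)$.

Its Fourier transform is at most $C_N\rho^{\nu+d}(1+\rho|\theta|)^{-N}$ in modulus, for every $N$. Hence
$$|\langle\phi_{y,\rho},\phi_{y',\rho'}\rangle_k|\le C(\rho'/\rho)^{\nu+d}\qquad(\rho'\le\rho\le1).\tag{9}$$

Let $q$ be a large integer, $r=16^{-q}$ and $m=r^\nu$. For a functional $0\le Y\le1$, the Cameron–Martin formula and a Gaussian tail bound on the log likelihood ratio give
$$\mathbb EY(g+\psi)\le\exp\big(\|\psi\|_k^2/2+C\sqrt q\,\|\psi\|_k\big)\,\mathbb EY(g)+r^{d+3}.\tag{10}$$

**Peaks.** Partition $[1/3,2/3]^d$ into congruent cubes $Q$ of diameter between $r/4$ and $r/2$. For a cube with center $x$ and $i=1,\dots,q$, put
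$$y_i=x-4^{-i}e_1,\qquad B_i=B(y_i,4^{-i-1}).$$
These balls are disjoint from each other and from $B(x,r)$. As $Q$ varies, the balls $B(x,r)$ have bounded overlap. Define two events:

- $A_Q$: $\max_{\mathcal X}g\in[-2m,-m]$, the lexicographically first maximizer lies in $Q$, and $g(e_1)\le-1$.
- $A'_Q$: $g\le-m$ on $\mathcal X\setminus\bigcup_iB_i$, $\sup_Qg\ge-2m$, and $g(e_1)\le-1$.

The events $A_Q$ are disjoint, and $A_Q\subseteq A'_Q$.

Constants belong to the Matérn RKHS on $\mathcal X$. So $g$ is the sum of a nondegenerate Gaussian constant and an independent process. By full support in $C(\mathcal X)$, with positive probability the maximizer lies in $[1/3,2/3]^d$ and $g(e_1)\le\max g-1$. This event does not involve the constant. Integrating over the constant gives
$$\sum_Q\mathbb P(A_Q)\ge cm.\tag{11}$$

Since $\nu<2$, the second difference $g(y+u)+g(y-u)-2g(y)$ has variance at most $C|u|^{2\nu}$. Take a union bound over a grid of size $r^{-C}$ and use Hölder continuity between grid points. This yields an event $\mathcal G$ of probability at least $1-r^{d+3}$. On it, all second differences within $\mathcal X$ are at most $C\sqrt q\max\{|u|,r\}^\nu$ in modulus, and $\sup_{\mathcal X}|g|\le C\sqrt q$.

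Use second differences centered at the maximizer for points within distance $1/3$ of it, and the supremum bound elsewhere. On $A_Q\cap\mathcal G$ this gives
$$g(y)\ge-C\sqrt q\,\max\{|y-x|,r\}^\nu\qquad(y\in\mathcal X).\tag{12}$$

**Lemma 7.** *There is $c_1>0$ such that every functional $0\le Y\le1$ depending only on the values of $g$ outside $\bigcup_iB_i$ satisfies*
$$\mathbb E[Y1_{A_Q}]\le e^{-c_1q}\,\mathbb E[Y1_{A'_Q}]+2r^{d+3}.$$

*Proof.* By (9), the Gram matrix of the bumps $\phi_{y_i,4^{-i-1}}$ has bounded operator norm. So for a small constant $\kappa>0$ we may write
$$g=g^0+\kappa\sum_{i=1}^q\xi_i\,\phi_{y_i,4^{-i-1}},$$
where the $\xi_i$ are independent standard normals, independent of the centered GP $g^0$. Both $Y$ and $A'_Q$ depend only on $g^0$.

Put $y_i'=x+4^{-i}e_1$ and $S_i=4^{i\nu}\big(g^0(y_i)+g^0(y_i')-2g^0(x)\big)$. Since $0<\nu<2$,
$$\sum_{i\le q}4^{i\nu}\min\{1,16^{-i}|\theta|^2\}\le C\min\{1+|\theta|,4^q\}^\nu .$$
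The covariance of $g^0$ is dominated by that of $g$. Integrating the square of this bound against the spectral density therefore gives $\operatorname{Var}(\sum_{i\in I}S_i)\le Cq$ for every index set $I$.

Take a union bound over the $2^q$ index sets. For a large constant $C_2$, at least $q/2$ indices have $S_i\ge-C_2$, except with probability $r^{d+3}$.

On $A_Q\cap\mathcal G$ we have $g^0(y_i')\le0$, and (12) gives $g^0(x)\ge-4^{-q\nu}$. Thus, outside an event of probability $2r^{d+3}$, the event $A_Q$ implies
$$4^{i\nu}g^0(y_i)\ge-C_2-2\qquad\text{for at least }q/2\text{ indices }i.$$
Condition on any $g^0$ with this property. For those indices, the events $g(y_i)>0$ are independent, and each has probability at least a positive constant. The event $A_Q$ requires that none of them occur. Hence $\mathbb P(A_Q\mid g^0)\le e^{-c_1q}1_{A'_Q}$. ∎

There are at most $Cr^{-d}$ cubes. So the error terms in (10) and Lemma 7 sum to $O(r^3)$, which is $o(m/q)$.

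**Part 1.** Condition on $\mathcal B$, which changes the bounds only by constant factors. Write $R=\mathbb ER_s$ and $V=\mathbb ER_g$. Let $N_Q$ count the plays in $B(x,r)$, and put $n=\lfloor\sigma^2/(4m^2)\rfloor$ and $\psi=2\phi_{x,r}$. Fact 1 gives
$$\tfrac12\mathbb P(A'_Q)\le\mathbb P(A'_Q,N_Q>n)+\mathbb E\big[1_{A'_Q}\mathbb P_{g+\psi}(N_Q\le n)\big].\tag{13}$$

On $A'_Q$, each play in $B(x,r)$ violates by at least $m$. By bounded overlap, the first terms on the right of (13) sum to at most $CmV$.

For the second terms, consider a constraint function in $A'_Q+\psi$. It has a feasible point in the closure of $Q$, so the optimal value is at least $\max\{1,f_0(x)-r\}$. On $B_i$ we have $f_0\le f_0(x)-4^{-i}/2$. Outside $B(x,r)\cup\bigcup_iB_i$, the constraint is at most $-m$. So every round without a play in $B(x,r)$ has regret plus violation at least $r^2$.

If $n\le T/2$, apply Markov's inequality. Otherwise $T\le Cr^{-4}$. In either case,
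$$\mathbb P(g\in A'_Q+\psi,\ N_Q\le n)\le\frac{C(1+R+V)}{Tr^4}.$$

Now sum (13) over $Q$. Bound the left side by (11) and Lemma 7 with $Y=1$, and bound the last term by (10). After dividing by $m$,
$$e^{c_1q}\le CV+e^{Cq}(1+R+V)/T .$$
Take $q=\lceil C_3\log(2+V)\rceil$, with $C_3$ large enough to absorb the first term. This yields $T\le(1+R)(2+V)^C$.

**Part 2.** Since $-g$ has the same law as $g$, we may let feasibility mean $g\le0$. Both $A_Q$ and $A'_Q$ then imply the seed event, and on $A_Q$ the whole interval is feasible. Condition on the positive-probability event that
$$f_0\le f_0(0)-1\ \text{ on }[1/3,1],\qquad f_0\le f_0(1)-1\ \text{ on }[1/4,3/4].$$
Write $R=\mathbb ER_{\rm safe}$, and let $\pi$ be the probability of ever violating. Let $\tau_Q$ be the first round with $x_t\le x+r/2$. Let $N_Q$ now count the plays in $B(x,r)$ before $\tau_Q$. Put $n=\lfloor c_4/(qm^2)\rfloor$ for a small constant $c_4$.

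*The learner must reach $Q$.* On $A_Q\cap\{\tau_Q>T\}$, every round has regret at least one. Hence
$$\sum_Q\mathbb P(A_Q,\tau_Q>T)\le CR/T.\tag{14}$$

*It cannot safely do so quickly.* Cover $[0,x+r/2]$ by $O(q)$ intervals $B(u,\rho/2)$, using $(u,\rho)=(x,r)$ and the pairs $(x-\rho,\rho)$ for scales $\rho\ge r$. By (12), on $A_Q\cap\mathcal G$, adding $C\sqrt q\,\phi_{u,\rho}$ makes the corresponding interval infeasible. It leaves the seed unchanged.

Only the bump with $u=x$ affects observations before $\tau_Q$. For small $c_4$, Fact 1 bounds its effect on $\{\tau_Q\le T,\ N_Q\le n,\ x_{\tau_Q}\in B(x,r/2)\}$ by $1/4$. Summing over the intervals and applying (10) gives
$$\mathbb P(A_Q,\tau_Q\le T,N_Q\le n)\le\tfrac14\mathbb P(A_Q)+e^{Cq}\pi+Cqr^{d+3}.\tag{15}$$

*It pays at one-sided peaks too.* Suppose that $q=O(\log T)$, that $\pi\le T^{-C}$ for large enough $C$, and that $R\le cTm$ for small enough $c$. Then (11), (14) and (15) give
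$$\sum_Q\mathbb P(A_Q,N_Q>n)\ge cm .$$
The functional $Y=\mathbb P_g(N_Q>n)$ depends only on $g$ to the right of $x$. So Lemma 7 gives
$$\sum_Q\mathbb P(A'_Q,N_Q>n)\ge cme^{c_1q}.$$
Each play in $B(x,r)$ has regret at least one, by comparison with the seed. By bounded overlap,
$$R\ge ce^{c_1q}/(qm)\ge m^{-1-c_2}$$
for some constant $c_2>0$.

In all cases, therefore, $R\ge c\min\{Tm,\ m^{-1-c_2}\}$. Choose $q$ so that $m$ is within a constant factor of $T^{-1/(2+c_2)}$. Then $R\ge cT^{(1+c_2)/(2+c_2)}$, and this exponent exceeds $1/2$. ∎
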